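# CONVEX ENVELOPES OF COMBINATORIAL MULTILINEAR FUNCTIONS BY THE EXCHANGE OF A SINGLE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali (1997) determined the convex envelope over $[0,1]^n$ of the elementary symmetric polynomial of degree $m$, $2\le m\le n$, by listing the vertices of its polyhedron of affine underestimators. We give a short proof of both the vertex list and the envelope formula. It consists of moving one index from a largest binding set to a smallest one, and it needs no subdivision of the hypercube and no integrality result. The same proof covers binary points under disjoint generalized upper bounding (GUB) constraints, and more generally a convex function of cardinality on the independent sets of a loopless matroid. For completeness, we derive the concave envelopes in the hypercube and binary GUB cases by a known argument.

## 1. Introduction

Explicit convex envelopes supply the relaxations on which many global optimization methods depend. A basic example on the unit hypercube $H=[0,1]^n$ is the *combinatorial multilinear function*

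$$\phi^m(x)=\sum_{\substack{J\subseteq N\\ |J|=m}}\ \prod_{j\in J}x_j,\qquad N=\{1,\dots,n\},\quad 2\le m\le n. \tag{1}$$

Rikun (1997) found its convex envelope for $m=2$. Sherali (1997, Theorem 3) treated every $m$. His theorem lists all vertices of the polyhedron $\Pi$ of affine underestimators of $\phi^m$, and expresses the envelope as their maximum. The proof combines the Reformulation-Linearization Technique with a level-by-level analysis of which constraints of $\Pi$ are redundant.

Other approaches have since appeared. The simplest that we know is due to Tawarmalani, Richard, and Xiong (2013, Theorem 4.6), and a compact version for functions of cardinality appears in Du (2026, Lemma 7.2). After reducing to binary points, one cuts $H$ into the slabs $k\le\sum_jx_j\le k+1$ and proves that each slab has binary vertices. Decomposing $x$ within its slab bounds the envelope from above, and convexity bounds it from below. This yields the formula. The vertex list takes a further step, the polarity between facets of the epigraph and vertices of $\Pi$. Xu, Adams, and Gupte (2020) instead develop a sequence of conditions on facets with sorted coefficients. Kim, Tawarmalani, and Richard (2022) treat permutation-invariant functions by majorization, and Gupte et al. (2020) give a proof for $m=2$ using subsets of the unit interval.

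In this paper, we obtain the vertex list directly from the one-line inequality (7) below, and the formula follows because a linear program attains its optimum at a vertex. From the slab proof we retain the reduction to binary points and the fact that $\binom km$ has nondecreasing differences in $k$. The subdivision, its integrality, the decomposition of $x$, and the polarity step are all dispensed with. The slab proof is already short for the formula alone, so the saving is greatest for the full theorem. Since our argument examines no polytope in $x$-space, it also applies to GUB constraints and matroids without further polyhedral work.

The ingredients have precedents. The right half of (7) is Sherali's inequality (18b). Xu, Adams, and Gupte (2020, Proposition 3.7) use the lowest and highest binding levels in a perturbation argument. Moving one element between two sets is the standard exchange of matroid theory and discrete convex analysis (Murota, 2003). Our contribution is the observation that one such exchange, made between the two extreme levels, completes the enumeration.

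Section 2 relates envelopes to vertices, and Section 3 proves the main theorem. Section 4 treats the concave envelope, Section 5 treats GUB constraints, and Section 6 records the extension to matroids. No result of Sherali (1997) is assumed.

## 2. Preliminaries and a general description of the convex envelope

**Definition 1.** Let $f$ be continuous on a nonempty compact, possibly finite, set $X\subseteq\mathbb R^n$. Its *convex envelope* is the greatest convex function on $\operatorname{conv}X$ that is at most $f$ on $X$. Equivalently, it is the pointwise supremum of the affine functions that are at most $f$ on $X$ (Rockafellar, 1970, Theorem 12.1 and Corollary 17.2.1). The *concave envelope* is defined with the inequalities reversed.

We use two textbook facts about a nonempty polyhedron (Schrijver, 1986, Chapter 8). A feasible point is a vertex exactly when it is the unique solution of its binding constraints, read as equations. If the constraint matrix has full column rank, then every linear function bounded above on the polyhedron attains its maximum at a vertex.

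Let $x(J)$ be the incidence vector of $J\subseteq N$. We identify $(\pi,\pi_0)\in\mathbb R^{n+1}$ with the affine function $\ell(x)=\sum_j\pi_jx_j-\pi_0$, and write $\ell(J)$ for $\ell(x(J))$. For a multilinear function $\phi$, put

$$\Pi=\{\ell:\ \ell(J)\le\phi(x(J))\ \text{ for all }J\subseteq N\}. \tag{2}$$

We call $J$ *binding* for $\ell$ if its constraint holds with equality. The following is Sherali's Theorem 2.

**Theorem 1.** *The convex envelope of a multilinear function $\phi$ over $H$ is*

$$\phi_H(x)=\max\{\ell(x):\ \ell\text{ is a vertex of }\Pi\}.$$

*Proof.* The function $\phi-\ell$ is affine in each variable, so it attains its minimum over $H$ at a binary point. Thus $\Pi$ is the set of affine underestimators of $\phi$ on $H$, and $\phi_H(x)=\sup_{\ell\in\Pi}\ell(x)$. This linear program is feasible (take $\pi_0$ large) and is bounded by $\phi(x)$. Its constraints for $|J|\le1$ have rank $n+1$, so the optimum is attained at a vertex. □

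*Remark 1.* Let $F$ be a family of subsets of $N$ containing $\emptyset$ and all singletons, and assign real values $\beta_J$ to the points $x(J)$, $J\in F$. By definition, the affine underestimators of this discrete function form the polyhedron

$$\Pi(F)=\{\ell:\ \ell(J)\le\beta_J\ \text{ for all }J\in F\}. \tag{3}$$

The same linear programming argument, with the bound $\max_J\beta_J$, shows that the convex envelope is the maximum of the vertices of $\Pi(F)$.

## 3. The convex envelope over the unit hypercube

We take $\binom km=0$ for $k<m$, and set

$$c_k=\binom km,\qquad d_k=c_{k+1}-c_k=\binom{k}{m-1}.$$

Then $\phi^m(x(J))=c_{|J|}$ and $d_0\le d_1\le\dots\le d_{n-1}$. For $k=0,\dots,n-1$, define

$$\ell_k(x)=c_k+d_k\Big(\sum_{j\in N}x_j-k\Big). \tag{4}$$

For $k\le m-2$ this is the zero function. In general its coefficients are $\pi_j=d_k$ and $\pi_0=(k+1)d_k-c_{k+1}=(m-1)c_{k+1}$. Hence the points listed in the next theorem, which is Sherali's Theorem 3, are exactly the functions $\ell_k$.

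**Theorem 2.** *Let $2\le m\le n$ and $\phi=\phi^m$. The vertices of $\Pi$ are $(\pi,\pi_0)=(0,0)$ and the points*

$$\pi_j=\binom{k}{m-1}\ \ (j\in N),\qquad \pi_0=(m-1)\binom{k+1}{m}, \tag{5}$$

*for $k=m-1,\dots,n-1$. Consequently, for $x\in H$,*

$$\phi^m_H(x)=\max\Big\{0,\ \binom{k}{m-1}\sum_{j\in N}x_j-(m-1)\binom{k+1}{m},\ \ k=m-1,\dots,n-1\Big\}. \tag{6}$$

*Proof.* Let $\ell$ be a vertex of $\Pi$, so that no other affine function agrees with $\ell$ on all its binding sets. Let $A$ and $B$ be binding sets of least size $a$ and greatest size $b$. Then $a<b$, since otherwise $\ell(x)+\sum_jx_j-a$ would be another such function. Choose $j\in B\setminus A$. Since $A$ and $B$ are binding and $\ell\in\Pi$,

$$d_{b-1}\ \le\ \ell(B)-\ell(B\setminus\{j\})\ =\ \pi_j\ =\ \ell(A\cup\{j\})-\ell(A)\ \le\ d_a. \tag{7}$$

As $d$ is nondecreasing, this forces $d_a=\dots=d_{b-1}$. Therefore $\ell_a(J)=c_{|J|}$ whenever $a\le|J|\le b$. In particular, $\ell_a$ agrees with $\ell$ on all its binding sets, and so $\ell=\ell_a$.

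Conversely, fix $k\in\{0,\dots,n-1\}$. The monotonicity of $d$ gives $c_k+d_k(i-k)\le c_i$ for $0\le i\le n$, with equality at $i=k$ and $i=k+1$. Thus $\ell_k\in\Pi$, and all sets of these two sizes are binding. Their equations have a unique solution: each $j$ lies in a set $J$ of size $k+1$, comparing $J$ with $J\setminus\{j\}$ gives $\pi_j=d_k$, and any one equation then fixes $\pi_0$. Hence $\ell_k$ is a vertex.

Theorem 1 now gives (6). □

**Example 1.** For $m=2$, inequality (7) reads $b-1\le\pi_j\le a$, so the binding sets of a vertex have just two consecutive sizes. We obtain Rikun's formula

$$\phi^2_H(x)=\max_{0\le k\le n-1}\Big\{k\sum_{j\in N}x_j-\binom{k+1}{2}\Big\}.$$

## 4. The concave envelope over the unit hypercube

Sherali's Theorem 4, which he states for $-\phi^m$, already has a short proof. The concave envelope is the extension of Lovász (1983) and can be computed term by term (see Luedtke, Namazifar, and Linderoth, 2012, and Tawarmalani, Richard, and Xiong, 2013). We include this known argument for completeness.

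**Theorem 3.** *For $2\le m\le n$, the concave envelope of $\phi^m$ over $H$ is*

$$U_n(x):=\sum_{\substack{I\subseteq N\\|I|=m}}\min_{j\in I}x_j\ =\ \min\ \sum_{k=m}^n\binom{k-1}{m-1}x_{j(k)}, \tag{8}$$

*where the last minimum is over all sequences $j(m),\dots,j(n)$ of distinct indices in $N$.*

*Proof.* Complete such a sequence to an ordering $j(1),\dots,j(n)$ of $N$. Bound each $\min_{j\in I}x_j$ from above by the coordinate of the last member of $I$. Exactly $\binom{k-1}{m-1}$ sets $I$ have last member $j(k)$, and all the bounds are equalities when the coordinates are in nonincreasing order. This proves the identity in (8).

The function $U_n$ is concave. It is at least $\phi^m$ on $H$, since a product of numbers in $[0,1]$ is at most their minimum. Given $x\in H$, put $J(t)=\{j:t<x_j\}$ for $0\le t<1$. Then $x=\int_0^1x(J(t))\,dt$ is a finite convex combination of binary points. Every concave $g$ that is at least $\phi^m$ at these points therefore satisfies

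$$g(x)\ \ge\ \int_0^1\binom{|J(t)|}{m}\,dt\ =\ U_n(x), \tag{9}$$

where the equality holds because $I\subseteq J(t)$ exactly when $t<\min_{j\in I}x_j$. □

## 5. Both envelopes under GUB constraints

Partition $N$ into nonempty sets $S_1,\dots,S_R$, and let $2\le m\le R$. Write $u_r(x)=\sum_{j\in S_r}x_j$, and put

$$G=\{x\ge0:\ u_r(x)\le1\text{ for all }r\},\qquad F=\{J\subseteq N:\ |J\cap S_r|\le1\text{ for all }r\}.$$

The polytope $G$ is a product of simplices, with vertices $x(J)$, $J\in F$. Let $\phi_b^m$ be the restriction of $\phi^m$ to these binary points. The next two results are Sherali's Theorems 5 and 6.

**Theorem 4.** *For $2\le m\le R$, the convex envelope of $\phi_b^m$ over $G$ is given by (6), with $k$ ranging over $m-1,\dots,R-1$.*

*Proof.* Apply the proof of Theorem 2 to $\Pi(F)$, with $\beta_J=c_{|J|}$ and $0\le k\le R-1$. We need only check that the sets used there can be taken in $F$. Since $|B|>|A|$, some $S_r$ meets $B$ and misses $A$. Choosing $j\in B\cap S_r$ ensures $A\cup\{j\}\in F$. Moreover, $F$ is closed under deleting an index, and every index lies in a member of $F$ of each size $1,\dots,R$. Thus the vertices of $\Pi(F)$ are $\ell_0,\dots,\ell_{R-1}$, and Remark 1 applies. □

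**Theorem 5.** *For $2\le m\le R$, the concave envelope of $\phi_b^m$ over $G$ is*

$$U_R(u(x))=\min\ \sum_{k=m}^R\binom{k-1}{m-1}\sum_{j\in S_{i(k)}}x_j,$$

*where the minimum is over all sequences $i(m),\dots,i(R)$ of distinct indices in $\{1,\dots,R\}$.*

*Proof.* The identity is (8) in $R$ variables. The function $U_R(u(x))$ is concave and equals $\binom{|J|}{m}$ at $x(J)$ for $J\in F$.

For minimality we represent coordinates by intervals, as in Gupte et al. (2020). Given $x\in G$, partition each $[0,u_r(x))$ into half-open intervals of lengths $x_j$, $j\in S_r$. Let $J(t)$ consist of the indices whose intervals contain $t$. Then

$$J(t)\in F,\qquad x=\int_0^1x(J(t))\,dt,\qquad |J(t)|=|\{r:t<u_r(x)\}|.$$

The calculation (9) gives $g(x)\ge U_R(u(x))$ for every concave overestimator $g$ of $\phi_b^m$. □

## 6. Conclusions and an extension to matroids

The vertex enumeration uses only the monotonicity of the $d_k$ and the possibility of moving an index from a larger set to a smaller one. This possibility is what defines a *matroid*: a nonempty family $F$, closed under taking subsets, in which any $A,B\in F$ with $|A|<|B|$ admit $j\in B\setminus A$ with $A\cup\{j\}\in F$. A matroid is *loopless* if it contains all singletons, and its *rank* is the greatest size of a member.

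**Corollary 1.** *Let $F$ be a loopless matroid of rank $R\ge1$ on $N$. Let $c_0,\dots,c_R$ be real numbers with nondecreasing differences $d_k=c_{k+1}-c_k$, and put $\beta_J=c_{|J|}$. Then the vertices of $\Pi(F)$ are the functions $\ell_0,\dots,\ell_{R-1}$ defined by (4), possibly with repetitions. Their maximum is the convex envelope of $x(J)\mapsto c_{|J|}$ over $\operatorname{conv}\{x(J):J\in F\}$.*

*Proof.* The matroid axioms supply the index $j$ in (7), permit deletions, and extend each singleton to a member of every size $1,\dots,R$. Hence the proof of Theorem 2 and Remark 1 apply. □

We do not claim this last formula as new, since it can also be derived from the description of matroid polytopes with cardinality constraints (see Maurras and Stephan, 2009). That derivation needs an integrality theorem for the slabs of the matroid polytope, whereas the exchange (7) needs only the matroid axioms.
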